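\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PD}{\mathcal{P}}

\title{A Short Proof of the Error Bounds for the Topological\\
Periodicity Test via Chord and Covering Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Topological Periodicity Test (TopPT) of Park, An, Kim and Kim declares a signal periodic when its time-delay embedding has a loop that outlasts a subsampling confidence radius. Its error bounds were derived from curvature comparison, a structure theorem for the reach, and subsampling asymptotics on manifolds. We give a short proof that uses none of these.
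First, we obtain the topology of the embedded trajectory, at the same explicit scale, from the mean value theorem and one Taylor expansion.
Second, we obtain the confidence bound from the fact that $b$ points cannot approximate a connected set of diameter $D$ better than $D/(2b)$.
Finally, we deduce the type I and type II error bounds, for exact and interpolated data at once. The hypotheses are weaker than the original ones, and the bound $\alpha+O((b/n)^{1/4})$ improves to $O(n^{-k})$ for every $k$.
\end{abstract}

\section{Introduction}

A periodic signal traces a closed curve in delay coordinates, and persistent homology can detect this curve from finitely many observations. Perea and Harer~\cite{PH} developed this idea into a method for quantifying periodicity. Park, An, Kim and Kim~\cite{PAKK} turned it into a hypothesis test, TopPT, using the subsampling confidence sets of Fasy et al.~\cite{Fasy}. Their main theorem \cite[Theorem 6.2]{PAKK} bounds both error probabilities of the test. It rests on a description of the offsets of the delay curve \cite[Theorems 4.1 and 4.3]{PAKK} and on a confidence bound for its persistence diagram \cite[Theorems 5.1 and 5.3]{PAKK}.

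Nearly all the work lies in these two inputs. For the first, \cite{PAKK} estimates the norm of a window by a block decomposition, passes to arc length, and applies Schur's comparison theorem and the description of the reach by curvature and doubly critical pairs~\cite{Aamari}. For the second, it studies the derivative of a local mass function and adapts the argument of~\cite{Fasy}, which compares a subsampling distribution with a sampling distribution. Both steps need a separate discussion of endpoints, and interpolation error needs a further comparison of quantiles. We know of no other proof. Here we prove both inputs from the definitions. Apart from textbook facts, the only result we quote is the stability of persistence diagrams, which \cite{PAKK} also uses.

\medskip
\noindent\textbf{Our contributions}

First, we prove the topological theorems in the time parameter, treating arcs and loops together. As in~\cite{PAKK}, we apply one window inequality to $f'$ and to differences of translates of $f$. We prove it by pairing coordinates at a fixed lag. Uniqueness of nearest points then follows from one chain of inequalities. That chain is the computation behind Federer's tangent criterion for the reach \cite[Theorem 4.18]{Federer}. An elementary construction of tubes around closed curves, in a similar spirit, is given by Navarrete and Viswanath \cite[Lemma 11]{NV}.

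Second, we show that the confidence bound needs no subsampling theory. The proof of \cite[Theorem 3]{Fasy}, followed in~\cite{PAKK}, opens with a packing argument showing that, with high probability, every subsample is far from the full sample. We observe that this step alone gives coverage, and that connectedness can replace the manifold packing estimate. The same inequality absorbs bounded errors.

Third, we feed these results into the matching argument of~\cite{PAKK}, which we reproduce, to obtain the main theorem. The error bound is explicit and has no term $\alpha$. The exceptional event depends only on the sampling times, so the bound holds for all admissible embedding parameters simultaneously.

\section{Preliminaries}

In this section, we fix notation for delay embeddings and state the stability theorem.

\subsection{Time-delay Embedding}

For $f:\R\to\R$, an integer $m\ge1$ and a delay $\tau>0$, put
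\[
SW_{m,\tau}f(t)=\bigl(f(t),f(t+\tau),\dots,f(t+m\tau)\bigr)\in\R^{m+1}.
\]
Time ranges over $\T=[T_{\min},T_{\max}]$, an interval of length $|\T|>0$. We write $M=SW_{m,\tau}f(\T)$ for the trajectory and $J_{m,\tau}=[T_{\min},T_{\max}+m\tau]$. All norms are Euclidean.

\subsection{Topological Data Analysis (TDA)}

For a nonempty compact set $S\subset\R^{m+1}$, let $S^r=\{x:\operatorname{dist}(x,S)<r\}$. Let $\PD_k(S)$ be the degree $k$ persistence diagram of the filtration $(S^r)_r$, with coefficients in a fixed field. By the nerve theorem, this is the diagram of the ambient \v{C}ech filtration of $S$. We write $d_H$ for the Hausdorff distance and $d_B$ for the bottleneck distance. If $d_B<r$, the two diagrams can be matched so that each point moves by less than $r$ in the sup norm, where points may be matched to the diagonal.

\begin{theorem}[Stability; {\cite[Proposition 5.4 and Theorem 5.6]{CdSO}}]\label{thm:stab}
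For nonempty compact $S,S'\subset\R^{m+1}$ and every $k$, the diagrams are well defined and
$d_B(\PD_k(S),\PD_k(S'))\le d_H(S,S')$.
\end{theorem}

\section{Assumptions and Statistical Models}

We use the model of~\cite{PAKK}. Positive constants $\delta,L,d,\epsilon$ are fixed throughout, and
\[
\nu=\frac{\delta}{16}\min\Bigl\{1,\frac{\delta}{8L}\Bigr\},\qquad
a_0=\min\Bigl\{\frac{\epsilon}{32}\min\Bigl\{1,\frac{\epsilon}{16L}\Bigr\},\ \frac{\nu^2}{2L}\Bigr\},\qquad
a_{m,\tau}=\sqrt{m+1}\,a_0 .
\]

\begin{assumption}[Sampling]\label{ass:sample}
The times $t_1,\dots,t_n$ are i.i.d.\ on $\T$ with a density $q\ge q_{\min}>0$. We put $p=q_{\min}|\T|$.
\end{assumption}

\begin{definition}
Call two times $s,t$ \emph{separated} if $\max\{|f(s)-f(t)|,|f'(s)-f'(t)|\}\ge\epsilon$. The function $f$ is \emph{$(d,\epsilon)$-non-periodic} on an interval if any two times in it with $|s-t|\ge d$ are separated. It is \emph{$(\Xi,d,\epsilon)$-periodic} if it has period $\Xi$ and any two times with $\operatorname{dist}(s-t,\Xi\mathbb{Z})\ge d$ are separated.
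\end{definition}

\begin{assumption}[Signal classes]\label{ass:class}
One of the following holds:
\begin{align*}
H_0&:\ f\text{ is $(d,\epsilon)$-non-periodic on }J_{m,\tau};\\
H_1&:\ f\text{ is $(\Xi,d,\epsilon)$-periodic for some }0<\Xi\le|\T|.
\end{align*}
\end{assumption}

\begin{assumption}[Regularity and scale]\label{ass:reg}
On $J_{m,\tau}$, the function $f$ is $C^2$ and $\delta\le\max\{|f'|,|f''|\}\le L$. Moreover, $d<\pi\nu^2/(2L^2)$.
\end{assumption}

We call $(m,\tau)$ \emph{admissible} if Assumptions~\ref{ass:class} and~\ref{ass:reg} hold and
\begin{equation}\label{eq:adm}
m\tau>\max\Bigl\{\frac{\delta}{2L},\frac{\epsilon}{4L}\Bigr\},\qquad
\tau<\min\Bigl\{\frac{\delta}{8L},\frac{\epsilon}{16L}\Bigr\}.
\end{equation}
In~\cite{PAKK} it is also assumed that $f''$ is Lipschitz and that $q$ is Lipschitz and bounded above. We do not need these conditions.

\begin{assumption}[Observations]\label{ass:obs}
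The observed cloud $Y=\{y_1,\dots,y_n\}$ satisfies $\|y_i-SW_{m,\tau}f(t_i)\|\le\zeta$ for all $i$, with a known $\zeta\ge0$.
\end{assumption}

This covers both observation schemes of~\cite{PAKK}. Exact observation is the case $\zeta=0$. In the interpolation scheme, $f$ is measured with error at most $\sigma_N$ on a grid of mesh $\Delta_N$ spanning $J_{m,\tau}$, and $|f''|\le L_{\rm int}$ on the range of the grid. One takes $y_i=SW_{m,\tau}\hat f_N(t_i)$, where $\hat f_N$ interpolates the measurements linearly. The interpolant of the exact values is within $L_{\rm int}\Delta_N^2/8$ of $f$ by the usual remainder formula, and within $\sigma_N$ of $\hat f_N$. So Assumption~\ref{ass:obs} holds with
\[
\zeta=\zeta_{m,N}:=\sqrt{m+1}\,\bigl(\sigma_N+L_{\rm int}\Delta_N^2/8\bigr).
\]
If the error bound holds only on an event, the probability of its complement is added to the bounds below.

\section{Topology of Periodicity and non-Periodicity}\label{sec:top}

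In this section, we describe the offsets of $M$ up to the scale $a_{m,\tau}$. The conclusions are those of \cite[Theorems 4.1 and 4.3, Corollaries 4.2 and 4.4]{PAKK}. The proofs are in Appendix~\ref{app:top}.

\begin{theorem}\label{thm:top}
Let $(m,\tau)$ be admissible. Then $M$ is homeomorphic to an interval under $H_0$ and to $S^1$ under $H_1$. Every point at distance less than $a_{m,\tau}$ from $M$ has a unique nearest point in $M$; that is, $M$ has reach at least $a_{m,\tau}$. For $0<r<a_{m,\tau}$, the offset $M^r$ deformation retracts onto $M$.
\end{theorem}

\begin{corollary}\label{cor:dgm}
Let $(m,\tau)$ be admissible. Under $H_0$, no point of $\PD_1(M)$ is born before $a_{m,\tau}$. Under $H_1$, exactly one is, and it has the form $(0,D_*)$ with $a_{m,\tau}\le D_*<\infty$.
\end{corollary}

\section{Subsampling Confidence Bound}\label{sec:conf}

We now compare the diagram of $Y$ with that of $M$. Assumptions~\ref{ass:sample} and~\ref{ass:obs} are in force from here on. The proofs are in Appendix~\ref{app:conf}.

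Fix $1\le b\le n$ and $\alpha\in(0,1)$. For $I\subset\{1,\dots,n\}$ put $Y_I=\{y_i:i\in I\}$. Let $F(t)$ be the fraction of the $b$-element sets $I$ for which $d_H(Y_I,Y)>t$, and define
\[
c_\alpha=2\inf\{t\ge0:F(t)\le\alpha\},\qquad r_\alpha=c_\alpha+5\zeta .
\]
For $\zeta=0$, $r_\alpha$ is the exact radius of~\cite{PAKK}. For $\zeta=\zeta_{m,N}$, it is the corrected radius $\hat c_\alpha^{\rm err}$ of that paper. Put
\[
C=1+\Bigl\lfloor\frac{3L|\T|}{\nu\min\{d,|\T|\}}\Bigr\rfloor,\qquad
\beta_n=Cb\,\exp\Bigl(-\frac{pn}{Cb}\Bigr).
\]

\begin{theorem}[Confidence bound]\label{thm:conf}
There is an event $E$, determined by $t_1,\dots,t_n$, with $P(E^c)\le\beta_n$ and the following property. On $E$, for every admissible $(m,\tau)$, every $\alpha\in(0,1)$ and every $k$,
\[
d_B(\PD_k(Y),\PD_k(M))\le d_H(Y,M)<r_\alpha .
\]
\end{theorem}

If $b=o(n/\log n)$, then $pn/(Cb)$ eventually exceeds any multiple of $\log n$. Hence
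\begin{equation}\label{eq:rate}
\beta_n=O(n^{-k})\ \text{ for every }k,\qquad\text{and in particular}\qquad\beta_n=O\bigl((b/n)^{1/4}\bigr).
\end{equation}
Theorem~\ref{thm:conf} therefore contains \cite[Theorems 5.1 and 5.3]{PAKK}, where the failure probability is bounded by $\alpha+O((b/n)^{1/4})$. The next lemma is a quantitative form of \cite[Lemma 5.2 and Corollary 5.4]{PAKK}.

\begin{lemma}\label{lem:small}
Fix $\alpha$ and an integer $K\ge1$. With probability at least $1-\alpha^{-1}Ke^{-pb/K}$, every admissible $(m,\tau)$ satisfies
\[
r_\alpha\le 2\sqrt{m+1}\,L|\T|/K+9\zeta .
\]
In particular, for fixed $(m,\tau)$, $r_\alpha\to0$ in probability if $b\to\infty$ and $\zeta\to0$.
\end{lemma}

\section{Topological Periodicity Test (TopPT)}\label{sec:test}

We can now state the test and the main theorem. The proofs are in Appendix~\ref{app:test}.

\begin{definition}[TopPT; {\cite[Definition 6.1]{PAKK}}]
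Set $\psi(Y)=1$, rejecting $H_0$, if $\PD_1(Y)$ contains a point $(x,y)$ with $x\le r_\alpha$ and $y-x>2r_\alpha$. Otherwise set $\psi(Y)=0$. The \emph{separation event} is $A_\alpha=\{a_{m,\tau}>4r_\alpha\}$.
\end{definition}

\begin{theorem}[Testing error bound]\label{thm:main}
Let $(m,\tau)$ be admissible. For exact and for interpolated observations,
\[
P(\psi(Y)=1,\,A_\alpha\mid H_0)\le\beta_n,\qquad
P(\psi(Y)=0,\,A_\alpha\mid H_1)\le\beta_n .
\]
Consequently,
\[
P(\psi(Y)=1\mid H_0)\le\beta_n+P(A_\alpha^c\mid H_0),\qquad
P(\psi(Y)=0\mid H_1)\le\beta_n+P(A_\alpha^c\mid H_1).
\]
\end{theorem}

Theorem 6.2 of~\cite{PAKK} asserts these four inequalities for $b\to\infty$ and $b=o(n/\log n)$, with $\alpha+O((b/n)^{1/4})$ in place of $\beta_n$. It follows from Theorem~\ref{thm:main} and~\eqref{eq:rate}. Likewise, the next corollary improves the bound $\alpha+o(1)$ of \cite[Corollary 6.3]{PAKK} to $o(1)$.

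\begin{corollary}[Asymptotic testing]\label{cor:asym}
Let $(m,\tau)$ be admissible and put $C'=1+\lfloor16L|\T|/a_0\rfloor$. If $\zeta\le a_{m,\tau}/72$, then both error probabilities are at most
\begin{equation}\label{eq:total}
\beta_n+\alpha^{-1}C'e^{-pb/C'} .
\end{equation}
In particular, both tend to zero if $b\to\infty$, $b=o(n/\log n)$ and $\zeta\to0$.
\end{corollary}

\subsection{Parameter searches}

The events used above do not involve $(m,\tau)$, so several embeddings can be tried at no cost in the bound.

\begin{corollary}\label{cor:grid}
Outside one event of probability at most $\beta_n$, the test is correct for every admissible $(m,\tau)$ and every $\alpha$ for which $A_\alpha$ holds. For fixed $\alpha$, outside one event of probability at most~\eqref{eq:total}, it is correct for every admissible $(m,\tau)$ with $\zeta\le a_{m,\tau}/72$.
\end{corollary}

Thus $(m,\tau)$ may be selected from the data, provided it is selected among admissible pairs. The first assertion gives the finite-grid result \cite[Corollary 6.4]{PAKK}. If the candidates there have different constants $\delta,L,d,\epsilon$, one adds the corresponding values of $\beta_n$.

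\section{Concluding Remarks}

The guarantees of TopPT follow from two chord estimates, a covering bound and stability. The proof also clarifies the role of $\alpha$. On the event $E$, every single subsample yields a valid radius. So Theorems~\ref{thm:conf} and~\ref{thm:main} hold unchanged for the Monte Carlo radius of \cite[Algorithm 1]{PAKK}, with any positive number of subsamples. For the same reason the procedure is conservative when $b=o(n/\log n)$: its coverage tends to one for every $\alpha$.

Avoiding the local mass function $\rho(x,t)=P(B(x,t/2))/t$ has a further benefit. For the uniform law on a unit segment, and a point at small distance $s$ from an endpoint, this function equals $\min\{1,1/2+s/t\}$ for $0<t\le1$. It has a corner at $t=2s$. Hence the differentiability on a common interval $(0,t_0)$ stated in \cite[Lemma F.1]{PAKK} fails near the ends of an arc. Our proof shows that the theorems are unaffected.

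Two limitations remain. The constants $C$ and $C'$ are large, and the bounds say nothing when $b$ is proportional to $n$, as in the real-data experiments of~\cite{PAKK}. Also, admissibility depends on the unknown signal, and we do not address how to check it from data.

\appendix

\section{Proofs for Section~\ref{sec:top}}\label{app:top}

The following inequality replaces \cite[Claim E.1]{PAKK}.

\begin{claim}\label{claim:window}
Let $\eta,B>0$ and $\ell=\eta/(8B)$, and suppose $\tau\le\ell$ and $m\tau\ge4\ell$. Let $h$ be differentiable on $[0,m\tau]$, with $|h'|\le B$ and $\max\{|h|,|h'|\}\ge\eta$ everywhere. Then
\[
\Bigl(\frac1{m+1}\sum_{j=0}^m h(j\tau)^2\Bigr)^{1/2}\ge\frac{\eta}{3}\min\{1,\ell\}.
\]
\end{claim}

\begin{proof}
Put $h_j=h(j\tau)$, $\mu=\eta\min\{1,\ell\}$ and $k=\lceil\ell/\tau\rceil$. Then $\ell\le k\tau\le2\ell$, so $k\le m/2$. For $0\le j\le m-k$, the mean value theorem gives $\xi\in(j\tau,(j+k)\tau)$ with
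\[
h_{j+k}-h_j=k\tau\,h'(\xi).
\]
If $|h'(\xi)|\ge\eta$, then $|h_j|+|h_{j+k}|\ge\eta\ell$. Otherwise $|h(\xi)|\ge\eta$, and then $|h_j|+|h_{j+k}|\ge2\eta-Bk\tau\ge\eta$. In both cases $h_j^2+h_{j+k}^2\ge\mu^2/2$. There are at least $(m+1)/2$ such pairs, and each index lies in at most two of them. Hence $\sum_jh_j^2\ge(m+1)\mu^2/8$.
\end{proof}

Fix an admissible pair and put $\gamma=SW_{m,\tau}f/\sqrt{m+1}$. Under $H_0$, we consider $\gamma$ on $\T$. Under $H_1$, we consider it on $\R$: since $|\T|\ge\Xi$, the image is unchanged, and Assumption~\ref{ass:reg} extends to $\R$ by periodicity. In both cases $\|\gamma'\|\le L$ and $\|\gamma''\|\le L$. So for parameters $s<t$ and $u=t-s$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\gamma(t)-\gamma(s)=u\gamma'(s)+e,\qquad\|e\|\le Lu^2/2 .
\end{equation}

\begin{lemma}[Chord estimates]\label{lem:chord}
Let $s<t$ be parameters and $u=t-s$.
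\begin{enumerate}
\item[(a)] If $u\le d$, then $\|\gamma(t)-\gamma(s)\|\ge\nu u$.
\item[(b)] If $u\ge d$, and also $u\le\Xi/2$ under $H_1$, then $\|\gamma(t)-\gamma(s)\|\ge2a_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Claim~\ref{claim:window} twice. Its conditions on $m$ and $\tau$ follow from~\eqref{eq:adm} each time.

(a) Taking $h=f'(s+\cdot)$, $\eta=\delta$ and $B=L$ gives $\|\gamma'(s)\|\ge2\nu$. Since $\nu\le\delta\le L$, we have $Lu/2<\pi\nu^2/(4L)\le\nu$. Now use~\eqref{eq:taylor}.

(b) Take $h=f(t+\cdot)-f(s+\cdot)$, $\eta=\epsilon$ and $B=2L$. By Assumption~\ref{ass:class}, $\max\{|h|,|h'|\}\ge\epsilon$ on $[0,m\tau]$. Hence $\|\gamma(t)-\gamma(s)\|\ge\frac\epsilon3\min\{1,\frac{\epsilon}{16L}\}\ge2a_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Let $x$ be at distance $\rho<a_0$ from the image of $\gamma$. We show that only one parameter attains this distance, where parameters are counted modulo $\Xi$ under $H_1$.

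Suppose two do. Call them $s<t$, choosing representatives with $u=t-s\le\Xi/2$ under $H_1$. Put $v=\gamma(t)-\gamma(s)$ and $z=x-\gamma(s)$. Since $\|v\|\le2\rho<2a_0$, Lemma~\ref{lem:chord}(b) forces $u<d$. The function $\|x-\gamma(\cdot)\|^2$ on $[s,t]$ is minimal at $s$, so $\langle z,\gamma'(s)\rangle\le0$. Also $\|z-v\|=\|z\|=\rho$, so $\|v\|^2=2\langle z,v\rangle$. By Lemma~\ref{lem:chord}(a) and~\eqref{eq:taylor},
\[
\nu^2u^2\le\|v\|^2=2\langle z,v\rangle\le2\langle z,e\rangle\le\rho Lu^2 .
\]
This contradicts $\rho<a_0\le\nu^2/(2L)$.

The case $\rho=0$ says that $\gamma$ is injective on $\T$ under $H_0$, and on $\R/\Xi\mathbb{Z}$ under $H_1$. By compactness, $M$ is homeomorphic to an interval or a circle, respectively. Rescaling by $\sqrt{m+1}$, every $x$ with $\operatorname{dist}(x,M)<a_{m,\tau}$ has a unique nearest point $\Pi(x)\in M$. The map $\Pi$ is continuous: if $x_i\to x$, then every limit point of $\Pi(x_i)$ in the compact set $M$ is nearest to $x$. For $0<r<a_{m,\tau}$, the homotopy $(x,\lambda)\mapsto(1-\lambda)x+\lambda\Pi(x)$ stays in $M^r$ and fixes $M$. It is the required deformation retraction.
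\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dgm}]
The offsets are empty for $r\le0$. For $0<r\le r'<a_{m,\tau}$, the inclusions $M\subset M^r\subset M^{r'}$ are homotopy equivalences by Theorem~\ref{thm:top}. So no class is born or dies in $(0,a_{m,\tau})$, and the number of points of $\PD_1(M)$ born at $0$ is the first Betti number of $M$. This is zero for an interval and one for a circle. The death time is finite because $M^r$ is star-shaped for $r>\operatorname{diam}M$.
\end{proof}

\section{Proofs for Section~\ref{sec:conf}}\label{app:conf}

Cut $\T$ into $K$ cells of equal length. Call an index set $I$ \emph{$K$-full} if every cell contains some $t_i$ with $i\in I$. Each cell has probability at least $p/K$, so the standard union bound over empty cells gives
\begin{equation}\label{eq:full}
P(I\text{ is not $K$-full})\le K(1-p/K)^{|I|}\le Ke^{-p|I|/K}.
\end{equation}
Put $\Lambda=\sqrt{m+1}\,L|\T|$. Since $|f'|\le L$, the image of a cell under $SW_{m,\tau}f$ has diameter at most $\Lambda/K$.

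\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Let $E$ be the event that $\{1,\dots,n\}$ is $Cb$-full. By~\eqref{eq:full}, $P(E^c)\le\beta_n$. Fix an admissible pair, and write $D=\operatorname{diam}M$ and $H=d_H(Y,M)$. Lemma~\ref{lem:chord}(a) gives $D\ge\sqrt{m+1}\,\nu\min\{d,|\T|\}>3\Lambda/C$. So on $E$,
\begin{equation}\label{eq:H}
H\le\frac{\Lambda}{Cb}+\zeta<\frac{D}{3b}+\zeta .
\end{equation}

Let $I$ be any set of $b$ indices. Project orthogonally onto the line through two points of $M$ at distance $D$. Since $M$ is connected, its projection contains an interval of length $D$. This interval is covered by $b$ intervals of length $2d_H(Y_I,M)$, centered at the projections of the points of $Y_I$. Therefore
\[
d_H(Y_I,Y)\ge d_H(Y_I,M)-H\ge\frac{D}{2b}-H .
\]
As this holds for every $I$, we have $F(t)=1>\alpha$ for $t<D/(2b)-H$. With~\eqref{eq:H}, this gives
\[
c_\alpha\ge\frac Db-2H>H-3\zeta\qquad\text{on }E .
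\]
Thus $H<c_\alpha+3\zeta\le r_\alpha$, and Theorem~\ref{thm:stab} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
As in~\cite{PAKK}, we use Markov's inequality. By~\eqref{eq:full}, the fraction of $b$-element sets that are not $K$-full has mean at most $Ke^{-pb/K}$. So it is at most $\alpha$ with probability at least $1-\alpha^{-1}Ke^{-pb/K}$. If $I$ is $K$-full, every $t_j$ shares a cell with some $t_i$, $i\in I$, and hence $d_H(Y_I,Y)\le\Lambda/K+2\zeta$. On the stated event we therefore have $c_\alpha\le2\Lambda/K+4\zeta$, which is the claimed bound. Since $K$ is arbitrary, the convergence follows.
\end{proof}

\section{Proofs for Section~\ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that the test is correct on $E\cap A_\alpha$. We use the matching argument of~\cite{PAKK}. Write $r=r_\alpha$. By Theorem~\ref{thm:conf}, some matching of $\PD_1(Y)$ with $\PD_1(M)$ moves every point by less than $r$. A point $(x,y)$ with $y-x>2r$ cannot be matched to the diagonal.

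Under $H_0$, a point of $\PD_1(Y)$ with $x\le r$ and $y-x>2r$ would thus be matched to a point of $\PD_1(M)$ born before $2r<a_{m,\tau}$. Corollary~\ref{cor:dgm} excludes this, so $\psi(Y)=0$.

Under $H_1$, Corollary~\ref{cor:dgm} provides $(0,D_*)\in\PD_1(M)$ with $D_*>4r$. Its partner $(x,y)\in\PD_1(Y)$ has $x<r$ and $y>3r$, so $\psi(Y)=1$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:asym} and~\ref{cor:grid}]
We have just shown that the test is correct on $E\cap A_\alpha$, and $E$ does not depend on $m$, $\tau$ or $\alpha$. This is the first assertion of Corollary~\ref{cor:grid}. Now take $K=C'$ in Lemma~\ref{lem:small}, and note that $C'>16\Lambda/a_{m,\tau}$. On the event of that lemma, every admissible pair with $\zeta\le a_{m,\tau}/72$ satisfies
\[
4r_\alpha\le8\Lambda/C'+36\zeta<a_{m,\tau},
\]
so $A_\alpha$ holds. Intersecting this event with $E$ gives the bound~\eqref{eq:total} for all such pairs at once. By~\eqref{eq:rate}, it tends to zero when $b\to\infty$ and $b=o(n/\log n)$.
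\end{proof}

\end{document}
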